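# The Bounded Variation of η-Monotone Operators

Claude

*Autonomous unpublished manuscript*

An operator $T$ from an open subset of $\mathbb R^n$, $n\ge2$, into $\mathbb R^n$ is η-monotone if $\langle Tx-Tx',x-x'\rangle\ge\eta|Tx-Tx'|\,|x-x'|$. We prove that, for every $\eta\in(-1,0)$, such an operator has locally bounded variation and is differentiable almost everywhere. Neither continuity nor measurability is assumed. The variation on a ball of radius $r$ is at most $C_n(1-\eta^2)^{-1/2}r^{n-1}$ times the oscillation on the doubled ball, and this order in η is optimal. Thus the theorems of Mignot and Alberti-Ambrosio on Minty-Browder monotone operators hold under every angle bound smaller than π. Minty's extension theorem, on which the classical theory rests, does not. For every $\eta\in(-1,-1/2)$ we give an η-monotone operator on $\mathbb R^n$ with four values which has no η′-monotone extension with everywhere defined resolvent, for any $\eta'>-1$.

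*Keywords:* Minty-Browder monotone operator, η-monotone operator, h-monotone operator, bounded variation, Minty's theorem

*2020 Mathematics Subject Classification:* 47H05, 26B30, 26B05, 49Q15

## 1. Introduction

Let $\eta\in(-1,1)$. A set $\Gamma\subseteq\mathbb R^n\times\mathbb R^n$ is *η-monotone* if

$$\langle y-y',x-x'\rangle\ge\eta\,|y-y'|\,|x-x'|\quad\text{for all }(x,y),(x',y')\in\Gamma. \tag{1}$$

An operator $T:D\to\mathbb R^n$ is η-monotone if its graph is. The value $\eta=0$ gives the *Minty-Browder monotone* operators. The limit case $\eta=-1$, with strict inequality for nonzero increments, gives the *h-monotone* operators. These are the operators for which $T+tI$ is injective for all $t>0$.

The h-monotone operators go back to Kassay and Pintea [7], and the η-monotone operators with negative η were studied by Marian, Peter and Pintea [10]. Pintea and Trif [13] obtained such operators in higher dimensions by perturbing gradients of convex functions, and used them to prove global injectivity results. Behind these works lies the question of how much of the theory of monotone operators requires a right angle, and how much only requires an angle smaller than π.

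A central part of that theory is automatic regularity. A monotone operator on an open subset of $\mathbb R^n$ is continuous outside countably many Lipschitz hypersurfaces (Zajíček [14]), differentiable almost everywhere (Mignot [11]), and of locally bounded variation (Alberti and Ambrosio [2]). The basic tool in [2, 11] is Minty's theorem [12]: every monotone set extends to one on which $x+y$ takes all values.

For $\eta>0$ more is true, since nonconstant η-monotone operators are quasiconformal (Kovalev [8]). For $\eta\in(-1,0)$, Kovalev and Onninen [9] proved invertibility theorems under the infinitesimal form of (1), with Sobolev regularity as a hypothesis. If $T$ is η-monotone and *continuous*, then $T+I$ is the inverse of a Lipschitz homeomorphism, so it has locally bounded variation by [6]. For regularity under a different generalization of monotonicity, coming from transport costs, see [5].

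In this paper we prove the bounded variation of all η-monotone operators. The difficulty lies in the discontinuous ones. In the monotone case they can be approximated by continuous ones, either by convolution or through Minty's theorem, and we show that both procedures can fail for negative η. Our proof starts from a counting argument, which misses the conclusion by a logarithm. Such slow growth forces the derivative to have an almost constant direction at many scales. At those scales the variation is controlled by the divergence, and the logarithm disappears.

### 1.1. Background and notation

From now on $n\ge2$, $\eta\in(-1,0)$, and

$$s:=\sqrt{1-\eta^2}.$$

We write $B(x,r)$ for open balls, $B_r:=B(0,r)$, and $\mathcal L^n$ for Lebesgue measure. Matrices carry the Euclidean norm, and $(a\otimes v)e=\langle v,e\rangle a$. The letter $C$ denotes constants depending only on $n$ and η, and $C_n$ denotes constants depending only on $n$. We set $\Gamma(E):=\{y\mid (x,y)\in\Gamma\text{ for some }x\in E\}$. The oscillation of an operator $T$ is

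$$\omega(x,r):=\operatorname{diam}T(B(x,r)).$$

**Remark 1.1.** Let $p=x-x'$ and $q=y-y'$. Completing the square in two ways, as in [9], we obtain from (1)

$$|q+tp|\ge s\max\{|q|,t|p|\}\quad\text{for all }t>0. \tag{2}$$

Conversely, if $p,q\ne0$ and $|q+tp|\ge st|p|$ for all $t>0$, then the choice $t=|q|/(|\eta||p|)$ gives (1). Translations, positive dilations of either variable, and closure all preserve η-monotonicity.

A locally integrable map $U$ belongs to $BV_{\rm loc}$ if its distributional derivative $DU$ is a Radon measure. We write $DU=\nabla U\,\mathcal L^n+D^sU$ for the Lebesgue decomposition. The density of $DU$ with respect to its total variation $|DU|$ is called the *polar* of $DU$. We shall use two known facts.

**Theorem 1.2** (see [3, Theorem 3.83] and [1]). *Let $U\in BV_{\rm loc}(D;\mathbb R^n)$.*

1. *For almost every $x$, the maps $z\mapsto (U(x+rz)-U(x))/r$ converge in $L^1_{\rm loc}$ to $z\mapsto\nabla U(x)z$ as $r\to0$.*
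2. *The polar of $DU$ has rank one $|D^sU|$-almost everywhere.*

### 1.2. Contents of the paper

Our main result is item 2 of the following statement.

**Theorem 1.3.** *Let $D\subseteq\mathbb R^n$ be open, and let $T:D\to\mathbb R^n$ be an arbitrary η-monotone operator.*

1. *$T$ is locally bounded, continuous outside a countable union of Lipschitz hypersurfaces, and differentiable almost everywhere.*
2. *$T\in BV_{\rm loc}(D;\mathbb R^n)$. Whenever $\overline{B(x,2r)}\subset D$,*
$$|DT|(B(x,r))\le \frac{C_n}{\sqrt{1-\eta^2}}\;r^{n-1}\,\omega(x,2r). \tag{3}$$
3. *The singular part of the divergence controls the whole singular part of the derivative:*
$$\operatorname{tr}D^sT\ge\sqrt{1-\eta^2}\;|D^sT|. \tag{4}$$

**Remark 1.4.** The theorem applies to every selection of a multivalued η-monotone operator on the interior of its domain. Since (1) is symmetric in $x$ and $y$, it also applies to every right inverse of $T$ on the interior of $T(D)$.

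**Example 1.5.** For a function $g:\mathbb R\to[-1,1]$, consider $Tx:=x+g(x_2)e_1$.

Let $L:=1/s-1$, and let $g$ be a sawtooth function with $|g'|=L$ almost everywhere. For the increments $p,q$ of $T$ and $v=q+tp$, we have $(1+t)|p_2|=|v_2|$. Hence

$$(1+t)|p|\le|v|+L|p_2|\le|v|/s,$$

and $T$ is η-monotone by Remark 1.1. Moreover $\omega(0,2)\le6$ and $|\nabla T|\ge\max\{1,L\}\ge1/(2s)$. So the dependence on η in (3) is optimal up to the factor $C_n$.

For arbitrary $g$, the operators $T+tI$ are still injective. Thus h-monotone operators may be nonmeasurable, or continuous but nowhere differentiable and of unbounded variation.

The second result shows that Theorem 1.3 holds in a range where Minty's theorem is false, even if an arbitrary loss in the angle is allowed.

**Theorem 1.6.** *For every $\eta\in(-1,-1/2)$ there is an η-monotone operator $T:\mathbb R^n\to\mathbb R^n$, taking four values, with the following property. If $\eta'>-1$ and Γ is an η′-monotone set containing the graph of $T$, then $\{x+y\mid(x,y)\in\Gamma\}\ne\mathbb R^n$.*

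Theorem 1.3 is proved in Section 2. Section 3 contains the proof of Theorem 1.6 and a positive result on extension by one point.

### 1.3. A class of operators whose mollifications are not h-monotone

Fix a smooth radial probability density φ which is positive precisely on $B_1$. Set $\varphi_\rho:=\rho^{-n}\varphi(\cdot/\rho)$ and $T_\rho:=T*\varphi_\rho$.

**Example 1.7.** Let $E\subset\mathbb R$ be closed and nonempty, let $\varepsilon>0$, and put $f:=\varepsilon\operatorname{dist}(\cdot,E)$. Define $T:\mathbb R^2\to\mathbb R^2$ by

$$Tx:=\begin{cases}-e_1,&x_1<-f(x_2),\\ \varepsilon e_2,&-f(x_2)\le x_1<f(x_2),\\ e_1,&x_1\ge f(x_2).\end{cases}$$

Two points with different values lie on opposite closed sides of an ε-Lipschitz graph. The angle between the increments is therefore at most $\pi/2+2\arctan\varepsilon$. So, for any given $\eta<0$, the operator $T$ is η-monotone when ε is small.

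If $E=\mathbb R\setminus(-1,1)$, then $T_\rho(0)=\varepsilon e_2$ and $T_\rho(2e_2)=0$ for all small ρ. Thus $T_\rho$ is not even h-monotone. The same two points show that the jumps of $T$ cannot be filled by taking convex hulls.

If $E$ is a Cantor set of positive measure, then $T$ has three noncollinear cluster values on a set of positive length. For a monotone operator in the plane, such points form a countable set [2].

## 2. The proofs

We begin with two geometric lemmas.

**Lemma 2.1.** *Let Γ be η-monotone and $(x,y)\in\Gamma$. Suppose that $\Gamma(x')$ meets the closed ball with centre $y_0$ and radius $r\ge0$ for all $x'$ in a dense subset of a neighbourhood of $x$. Then $|y-y_0|\le r/s$.*

*Proof.* For small $\lambda>0$, the closure of Γ contains a pair $(x+\lambda(y-y_0),y')$ with $|y'-y_0|\le r$. Compare it with $(x,y)$ by means of (2), with $t=1/\lambda$. This gives $|y'-y_0|\ge s|y-y_0|$. □

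**Lemma 2.2.** *Let Γ be η-monotone, let $P\ne\{0\}$ be a linear subspace, and let $S=y_0+\{v\in P\mid |v|=d\}$ with $d>0$. Let $B,B'$ be the closed balls of radius $\rho\ge0$ about $x,x'$. Suppose that every point of $S$ is at distance less than $sd/2$ from both $\Gamma(B)$ and $\Gamma(B')$. Then $p=x-x'$ and its component $p^\perp$ orthogonal to $P$ satisfy*

$$\tfrac s2|p|\le|p^\perp|+4\rho. \tag{5}$$

*Proof.* We may assume that $p=he+p^\perp$, where $h>0$ and $e$ is a unit vector in $P$. Choose $(z,y),(z',y')\in\Gamma$ with $z\in B$, $z'\in B'$ and

$$|y-(y_0-de)|<sd/2,\qquad |y'-(y_0+de)|<sd/2.$$

For $t=2d/h$, inequality (2) gives

$$st(|p|-2\rho)\le|y-y'+t(z-z')|\le t|p^\perp|+sd+2t\rho .$$

Since $sd\le st|p|/2$, we obtain (5). □

**Corollary 2.3.** *If Γ is η-monotone, then $\Gamma(x)$ has at most one point for $x$ outside a countable union of Lipschitz hypersurfaces. An η-monotone operator $T$ on an open set $D$ is locally bounded and continuous outside such a union. In particular, it is measurable.*

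*Proof.* We argue as in the monotone case [14]. For distinct $a,b\in\mathbb Q^n$, consider the points $x$ for which both $a$ and $b$ are at distance less than $s|a-b|/4$ from $\Gamma(x)$. By Lemma 2.2, with $S=\{a,b\}$ and $\rho=0$, they lie on a Lipschitz graph over $(a-b)^\perp$. This proves the first assertion.

Suppose that $x_k\to x\in D$, $|Tx_k|\to\infty$ and $Tx_k/|Tx_k|\to e$. Fix $x'=x+\lambda e\in D$ with $\lambda>0$. The angle between $Tx_k-Tx'$ and $x_k-x'$ tends to π, which contradicts (1). So $T$ is locally bounded. It is therefore continuous wherever the closure of its graph is single-valued. □

**Lemma 2.4.** *Let $U\in BV_{\rm loc}$ be η-monotone on a set of full measure. At $|DU|$-almost every point where the polar $A$ has rank one, $\operatorname{tr}A\ge s$.*

*Proof.* Let $e$ be a unit vector and $\zeta\ge0$ a test function. Put $\zeta_h(x):=\int_0^1\zeta(x-\theta he)\,d\theta$. Since $\eta<0$, for small $h>0$ we have

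$$\int\zeta\,\frac{\langle U(\cdot+he)-U,e\rangle}{h}\ge\eta\int\zeta\,\frac{|U(\cdot+he)-U|}{h}\ge\eta\int\zeta_h\,|Ae|\,d|DU| .$$

Let $h\to0$ and use a countable dense set of directions. It follows that, $|DU|$-almost everywhere, $\langle Ae,e\rangle\ge\eta|Ae|$ for all unit vectors $e$.

If $A=a\otimes v$ with $|a|=|v|=1$, this means that $\langle a,e\rangle\ge\eta$ whenever $\langle v,e\rangle\ge0$. The choice $e=-a$ is thus excluded, so $\langle a,v\rangle>0$. Taking $e\perp v$ shows that the component of $a$ orthogonal to $v$ has length at most $|\eta|$. Hence $\operatorname{tr}A=\langle a,v\rangle\ge s$. □

We next distinguish between one-dimensional and two-dimensional oscillation. For $k=1,2$, let $\tau_k(x,\rho)$ be the supremum of those $d>0$ for which some sphere

$$y_0+\{v\in P\mid|v|=d\},\qquad\dim P=k,$$

has all its points at distance less than $sd/8$ from $T(B(x,\rho))$. If there is no such $d$, put $\tau_k(x,\rho)=0$. Then $\tau_k\le\omega\le2\tau_1$. All three functions are lower semicontinuous in $x$.

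**Lemma 2.5.** *Let $T$ be η-monotone on $B_4$, with $|T|\le1$. For $0<\rho\le1$,*

$$\int_{B_2}\omega(x,\rho)\,dx\le C\rho\log\frac2\rho,\qquad \int_{B_2}\tau_2(x,\rho)\,dx\le C\rho. \tag{6}$$

*Proof.* Since $\tau_k\le2$, both estimates follow by integrating the inequality

$$\mathcal L^n\{x\in B_2\mid\tau_k(x,\rho)>\lambda\}\le C\min\{1,(\rho/\lambda)^k\} \tag{7}$$

over $\lambda\in(0,2)$. For $\rho\le\delta\le2$, let $E_\delta$ be the set of points $x\in B_2$ which admit a sphere $S_x$, as in the definition of $\tau_k$, with radius in $[\delta,2\delta)$. It suffices to prove that $\mathcal L^n(E_\delta)\le C(\rho/\delta)^k$, because (7) then follows by summing over $\delta=2^j\lambda$, $j\ge0$.

By (2) with $t=1$, the map $z+Tz\mapsto(z,Tz)$ is $C$-Lipschitz, and it is defined on a subset of $B_5$. Hence the graph of $T$ is covered by $C\delta^{-n}$ balls of radius δ. If $y_x$ is the centre of $S_x$, then $(x,y_x)$ lies within $4\delta$ of this graph.

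We can therefore divide $E_\delta$ into at most $C\delta^{-n}$ classes such that any two points $x,x'$ of one class satisfy two conditions:

- $|x-x'|\le\delta$;
- the Hausdorff distance between $S_x$ and $S_{x'}$ is at most $s\delta/8$.

Fix a class and one of its spheres $S$, with radius $d\ge\delta$ and direction $P$. For every $x$ in the class, each point of $S$ is within $3s\delta/8<sd/2$ of $T(B(x,\rho))$. Thus (5) holds for all pairs in the class, and also in its closure.

Each $k$-plane parallel to $P$ consequently meets this closure in a set of diameter at most $8\rho/s$. By Fubini's theorem, the closure has measure at most $C\rho^k\delta^{n-k}$. Summing over the classes completes the proof. □

The following local inequality serves to remove the logarithm from (6).

**Lemma 2.6.** *There is $C_0=C_0(n,\eta)$ with the following property. For every $\delta>0$ there is an integer $m\ge1$ such that, with $\sigma=2^{-m}$, every bounded η-monotone operator $T$ on $B_2$ satisfies*

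$$\omega(0,\tfrac14)\le C_0\operatorname{div}T_1(0)+\delta\,\omega(0,2)+m\big(\tau_2(0,2)+\Delta\big), \tag{8}$$

*where*

$$\Delta:=\int\varphi\,|DT_\sigma|\,dx-|DT_1(0)|.$$

*Proof.* Since $\|D(\varphi*\varphi_\sigma-\varphi)\|_{L^1}\le C\sigma$, we have

$$\Big|\int\varphi\, DT_\sigma\,dx-DT_1(0)\Big|\le C\sigma\,\omega(0,2),\qquad\text{and so}\qquad\Delta\ge-C\sigma\,\omega(0,2). \tag{9}$$

The constant $C_0$ will be specified below. Suppose that, for some $\delta>0$ and every $m$, an operator $T^m$ violates (8). We mark the associated quantities with the superscript $m$. Constant operators satisfy (8), so we may normalize $T^m(0)=0$ and $\omega^m(0,2)=1$. Then $m(\tau_2^m(0,2)+\Delta^m)$ is bounded above, and (9) gives

$$\tau^m_2(0,2)\to0,\qquad\Delta^m\to0,\qquad\liminf_{m\to\infty} m\big(\tau_2^m(0,2)+\Delta^m\big)\ge0. \tag{10}$$

*Step 1: the limit.* Along a subsequence, the closures of the graphs converge in the Hausdorff distance to a compact η-monotone set Γ. For every $x\in B_2$ the set $\Gamma(x)$ is nonempty. By Corollary 2.3 it is a single point $U(x)$ for almost every $x$, and at such points $T^mx\to U(x)$. In particular $T^m\to U$ in $L^1(B_2)$.

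Put $M:=DU_1(0)=-\int U\otimes\nabla\varphi$. The failure of (8), together with (10), implies

$$\operatorname{diam}\Gamma(\overline{B_{1/4}})\ge C_0\operatorname{tr}M+\delta. \tag{11}$$

The matrix fields $F_m:=DT^m_{2^{-m}}$ converge to $DU$ in the sense of distributions on $B_1$. By (9) and (10),

$$\int\varphi F_m\to M,\qquad\int\varphi|F_m|\to|M|.$$

If $M=0$, then $U$ is constant on $B_1$. Lemma 2.1 then shows that the left side of (11) vanishes, which is impossible. So $M\ne0$, and $U$ is not constant on $B_1$.

Let $A:=M/|M|$. From the identity $\big|F-|F|A\big|^2=2|F|(|F|-\langle A,F\rangle)$ and the Cauchy-Schwarz inequality,

$$\int\varphi\,\big|F_m-|F_m|A\big|\to0.$$

Hence, on $B_1$,

$$DU=A\nu,\quad\text{where }\nu\text{ is a nonzero positive measure and }\int\varphi\,d\nu\le|M|.$$

*Step 2: the rank of $A$ is one.* The equality of mixed derivatives gives $A_{ij}\partial_k\nu=A_{ik}\partial_j\nu$. If $A$ had two independent rows, this would force $\nabla\nu=0$. Then $U$ would be affine on $B_1$, with rank at least two, and the image of this affine map would contain a circle of some radius $d>0$.

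Choose finitely many points of $B_1$ at which $T^m\to U$, and whose images under $U$ come within $sd/16$ of every point of the circle. They show that $\tau_2^m(0,2)\ge d$ for large $m$, contrary to (10).

*Step 3: conclusion.* Write $A=a\otimes v$ with unit vectors $a,v$. On $B_1$ we then have

$$U(x)=y_0+f(\langle x,v\rangle)\,a$$

almost everywhere, with $f$ nondecreasing. Let $r$ be the essential oscillation of $f$ on $(-\frac12,\frac12)$. The integrals of φ over the hyperplanes $\langle x,v\rangle=h$, $|h|\le\frac12$, have a positive lower bound depending only on $n$. Using Lemma 2.4 as well, we get

$$r\le C_n\int\varphi\,d\nu\le C_n|M|\le\frac{C_n}{s}\operatorname{tr}M.$$

Lemma 2.1 now gives

$$\operatorname{diam}\Gamma(\overline{B_{1/4}})\le\frac{2r}s\le\frac{2C_n}{s^2}\operatorname{tr}M.$$

With $C_0:=2C_n/s^2$, this contradicts (11). □

**Proof of Theorem 1.3.** Local boundedness and the assertion on continuity are contained in Corollary 2.3.

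*Step 1: bounded variation.* After localizing and rescaling, we may assume that $T$ is defined on $B_4$ and $|T|\le1$. We show that $T\in BV(B_1)$. Fix a smooth function $w$ supported in $B_{3/2}$, with $0\le w\le1$ and $w=1$ on $B_1$. For small ρ put

$$O(\rho):=\frac1\rho\int w(x)\,\omega(x,\rho/4)\,dx,\qquad V(\rho):=\int w\,|DT_\rho|\,dx.$$

Since $|DT_\rho(x)|\le C\omega(x,\rho)/\rho$, the first estimate in (6) gives

$$0\le V(\rho)\le\int_{B_2}|DT_\rho|\le C\log(2/\rho). \tag{12}$$

Cover $\overline{B_2}$ by balls $B(z_i,\frac14)$, $1\le i\le N$, with centres in $\overline{B_2}$ and $N=N(n)$. Their union is connected, so $\omega(x,2\rho)\le\sum_i\omega(x+\rho z_i,\rho/4)$. As $w$ is Lipschitz, (6) implies

$$\frac1\rho\int w(x)\,\omega(x,2\rho)\,dx\le N\,O(\rho)+o(1)\qquad(\rho\to0). \tag{13}$$

Take $m$ and σ from Lemma 2.6 for $\delta=1/(2N)$. Apply (8) to $z\mapsto T(x+\rho z)$, multiply by $w(x)/\rho$, and integrate in $x$. The left side becomes $O(\rho)$. The four terms on the right are estimated as follows.

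- The divergence contributes $C_0\int w\operatorname{div}T_\rho=-C_0\int\langle\nabla w,T_\rho\rangle\le C$.
- The oscillation contributes at most $\frac12O(\rho)+o(1)$, by (13).
- The term with $\tau_2$ contributes at most $Cm$, by (6).
- The term with Δ contributes
$$m\Big(\int(w*\varphi_\rho)|DT_{\sigma\rho}|-V(\rho)\Big)=m\big(V(\sigma\rho)-V(\rho)\big)+o(1),$$
by (12) and the bound $|w*\varphi_\rho-w|\le C\rho$.

Since $O(\rho)$ is finite and $m$ depends only on $n$ and η, we arrive at

$$\tfrac12O(\rho)\le C+m\big(V(\sigma\rho)-V(\rho)\big)+o(1). \tag{14}$$

By (12), the sequence $V(\sigma^j)$ grows at most linearly in $j$. Therefore

$$\liminf_{j\to\infty}\big(V(\sigma^{j+1})-V(\sigma^j)\big)\le C\log(1/\sigma).$$

By (14), $O(\rho)$ stays bounded along a sequence $\rho\to0$. Since $\int_{B_1}|DT_{\rho/4}|\le C\,O(\rho)$ and $T_{\rho/4}\to T$ in $L^1(B_1)$, we conclude that $T\in BV(B_1)$.

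*Step 2: the singular part.* Inequality (4) now follows from Theorem 1.2(2) and Lemma 2.4.

*Step 3: differentiability.* Let $x$ be a point as in Theorem 1.2(1), and put $A=\nabla T(x)$. Suppose that $T$ is not differentiable at $x$ with derivative $A$. Then there are $r_k\to0$, $z_k\to z$ and $\varepsilon>0$ such that the η-monotone operators $U^k:=(T(x+r_k\,\cdot)-Tx)/r_k$ satisfy

$$v_k:=U^kz_k-Az,\qquad |v_k|\ge\varepsilon,\qquad v_k/|v_k|\to e.$$

Fix $\lambda>0$. By the convergence in $L^1_{\rm loc}$, there are points $z_k'\to z+\lambda e$ with $U^kz_k'\to A(z+\lambda e)$. Thus

$$z_k-z_k'\to-\lambda e,\qquad U^kz_k-U^kz_k'=v_k-\lambda Ae+o(1).$$

If $\lambda|A|/\varepsilon$ is small enough, these increments violate (1) for large $k$.

*Step 4: the estimate* (3). Rescale so that the two balls are $B_1$ and $B_2$, and $|T|\le1$ on $B_2$. At a point of differentiability, (2) shows that $A=\nabla T(x)$ satisfies $|(A+tI)p|\ge st|p|$ for all $t>0$. Hence $\det(A+tI)>0$ for all $t>0$, and

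$$|\operatorname{adj}(A+tI)|\le\frac{C_n}{s}\det(A+tI)\qquad(1\le t\le2).$$

The coefficient of $t^{n-1}$ in $\det(A+tI)$ is $\operatorname{tr}A$. The coefficient of $t^{n-2}$ in $\operatorname{adj}(A+tI)$ is $(\operatorname{tr}A)I-A$. All norms on polynomials of degree at most $n$ are equivalent, so

$$|\operatorname{tr}A|+s|A|\le C_n\int_1^2\det(A+tI)\,dt. \tag{15}$$

For $1\le t\le2$, the operator $T+tI$ is injective and maps $B_2$ into $B_5$. The area formula, applied on its set of differentiability, gives $\int_{B_2}\det(\nabla T+tI)\le\mathcal L^n(B_5)$. Hence (15) yields

$$\int_{B_2}\big(|\operatorname{tr}\nabla T|+s|\nabla T|\big)\le C_n.$$

Finally, by (4),

$$s\,|D^sT|(B_1)\le\int w\,d(\operatorname{tr}D^sT)=-\int\langle\nabla w,T\rangle-\int w\operatorname{tr}\nabla T\le C_n.$$

The last two inequalities give $|DT|(B_1)\le C_n/s$, which is (3). □

## 3. Extensions of η-monotone operators

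**Proof of Theorem 1.6.** We first work in the plane. Let

$$e_\pm:=\Big(\frac12,\pm\frac{\sqrt3}2\Big),$$

and let $K$ be the closed convex cone generated by $e_+$ and $e_-$. For small $\varepsilon>0$ define

$$T(e_+):=-\varepsilon^2e_+,\qquad T(\varepsilon e_-):=-\varepsilon e_-.$$

At all other points put $Tx:=e_1$ if $x\in K$, and $Tx:=-e_1$ if $x\notin K$.

If $x\in K$ and $x'\notin\operatorname{int}K$, then $x'-x\notin\operatorname{int}K$. Hence $\langle x-x',e_1\rangle\ge-\frac12|x-x'|$. The two exceptional points lie on $\partial K$, and their values have norm at most ε. So (1) holds with the constant $-\frac12-O(\varepsilon)$ for every pair containing at most one exceptional point.

For the exceptional pair, the increments are $e_+-\varepsilon e_-$ and $\varepsilon(e_--\varepsilon e_+)$. The cosine of their angle tends to $\langle e_+,e_-\rangle=-\frac12$ as $\varepsilon\to0$. Thus $T$ is η-monotone for small ε. For $n>2$ we use the operator $(x,z)\mapsto(Tx,0)$ on $\mathbb R^2\times\mathbb R^{n-2}$, which is η-monotone because $\eta<0$.

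Suppose that an η′-monotone set Γ contains the graph, and that $x+y$ takes all values on Γ. We may assume that Γ is closed and $\eta'<0$, and we put $s':=\sqrt{1-\eta'^2}$. Both $(0,e_1)$ and $(0,-e_1)$ belong to Γ.

Assume that $y+\lambda x$ takes all values on Γ for some $\lambda>0$. By (2), the solution $(X_\lambda(u),Y_\lambda(u))\in\Gamma$ of $y+\lambda x=u$ is unique. Moreover $X_\lambda$ is $1/(s'\lambda)$-Lipschitz and $Y_\lambda$ is $1/s'$-Lipschitz. By the contraction principle, $u\mapsto u+(\lambda'-\lambda)X_\lambda(u)$ is onto whenever $|\lambda'-\lambda|<s'\lambda$. Starting from $\lambda=1$, we see that $X_\lambda$ and $Y_\lambda$ are defined on $\mathbb R^n$ for all $\lambda>0$.

On the segment $[-e_1,e_1]$ we have $|X_\lambda|\le2/(s'\lambda)$, and $Y_\lambda(\pm e_1)=\pm e_1$. Let $\lambda\to\infty$. The Arzelà-Ascoli theorem provides a path from $-e_1$ to $e_1$ inside $\Gamma(0)$. This path meets $\partial K\times\mathbb R^{n-2}$ at a point $y=(re_\pm,z)$ with $r\ge0$. Put

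$$t=r+\varepsilon^2,\ \ x=(e_+,z/t)\qquad\text{or}\qquad t=1+r/\varepsilon,\ \ x=(\varepsilon e_-,z/t),$$

according to the sign. In both cases $t>0$, $x\ne0$ and $Tx-y+tx=0$. This contradicts (2) for the pairs $(x,Tx)$ and $(0,y)$ of Γ. □

For η close to zero, the fixed point argument of Debrunner and Flor [4] still allows one point to be added, at the cost of a larger angle.

**Proposition 3.1.** *Let $-1/n<\eta<0$ and $\eta':=-1+\frac12(\eta+1/n)^2$. For every nonempty η-monotone set Γ and every $b\in\mathbb R^n$, there is $x$ such that $\Gamma\cup\{(x,b-x)\}$ is η′-monotone.*

*Proof.* Note that $\eta'<\eta$. By (2), the points $x$ compatible with one given pair of Γ form a compact set. We may therefore assume that $\Gamma=\{(x_i,y_i)\}$ is finite. Put

$$p_i=x_i-x,\qquad q_i=y_i-(b-x),\qquad\lambda_i(x)=\big(\eta'|p_i||q_i|-\langle p_i,q_i\rangle\big)_+ .$$

If the conclusion fails, then $x\mapsto\sum\lambda_ix_i/\sum\lambda_i$ is a continuous self-map of the convex hull of the $x_i$. At a fixed point, $\sum\lambda_ip_i=0$.

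For the indices with $\lambda_i>0$, set $v_i=p_i/|p_i|$ and $v_i'=-q_i/|q_i|$. Then $|v_i-v_i'|<\eta+1/n$. By Carathéodory's theorem, $0$ is a convex combination of at most $n+1$ of the $v_i$. Taking the scalar product with the vector of largest weight, we find $i,j$ with $\langle v_i,v_j\rangle\le-1/n$.

Each of $v_i,-v_j$ thus has scalar product greater than $|\eta|$ with each of $v_i',-v_j'$. Consequently

$$-\langle p_i-p_j,q_i-q_j\rangle>|\eta|\,(|p_i|+|p_j|)(|q_i|+|q_j|)\ge|\eta|\,|p_i-p_j|\,|q_i-q_j|,$$

which contradicts (1). □

**Remark 3.2.** Because of the loss in the angle, Proposition 3.1 cannot be iterated. We do not know whether, for η sufficiently close to zero, every η-monotone set has an η′-monotone extension, with $\eta'>-1$, on which $x+y$ takes all values. In the plane, the two results of this section point to $-1/2$ as a possible threshold.
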